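\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Int}{int}

\begin{document}
\title{Dedekind Cuts, Barrier Cones and the Weak Minty Inequality for Convex Set-Valued Functions}
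\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minty variational inequalities are a standard way to describe weak efficiency in convex vector optimization. Crespi and Schrage introduced such an inequality for convex set-valued functions and related it to weak minimality under additional assumptions. We determine at which values of the objective these relations hold, for a closed convex ordering cone with nonempty interior in a locally convex space.

Weak minimality forces the inequality, in its relaxed form, at all points with a given value if and only if that value is an intersection of translates of its recession cone. For functions with radially lower semicontinuous scalarizations, the inequality forces weak minimality of all points with a given value if and only if that value has a finitely generated barrier cone.

If, in addition, the values are generated by compact convex sets of dimension at most $d$, the relaxed inequality characterizes weak minimality exactly when $d$ is below an explicit invariant of the cone. The invariant is $1$ for the Pareto cone and $n-1$ for the Lorentz cone in $\R^n$, $n\ge2$, and it can be infinite. The original inequality misses weak minimizers of functions with compactly generated values in every separable Banach space, unless the cone is a halfspace. We construct a nonseparable space with a pointed cone in which it misses none.
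\end{abstract}

\section{Introduction}\label{sec:intro}

The description of weakly efficient points by variational inequalities goes back to Giannessi \cite{G80,G97}. An inequality of Stampacchia type differentiates the objective at the candidate $x_0$. An inequality of Minty type differentiates it at every other point $x$, in the direction $x_0-x$. Crespi and Schrage \cite{CS} treat both for a convex function $f$ whose values are closed convex sets, stable under addition of the ordering cone $C$. A vector function $\psi$ is covered through its extension $\psi^C(x)=\psi(x)+C$.

For the Stampacchia inequality their result is complete: its solutions are the weak minimizers \cite[Theorem 4.4]{CS}. Their Minty inequality reads
\[
\forall x\in X:\quad f'(x,x_0-x)\nsubseteq\Int 0^+f(x),
\]
where $0^+$ denotes the recession cone, and here much less is known. It is proved to be necessary when $f=\psi^C$ and either the image space has finite dimension or $C$ is Daniell. It is proved to be sufficient, under lower semicontinuity, when finitely many functionals certify its scalarized version \cite[Corollary 4.11]{CS}. Examples in $\R^2$ show that necessity can fail; see \cite[Example 4.12]{CS} and \cite[Example 3.20]{CSw}. Crespi, Rocca and Schrage \cite[Corollary 4.3]{CRS} obtain sufficiency of the scalarized inequality from a compact value at $x_0$, proper scalarizations and radial upper Hausdorff continuity. These implications are collected in \cite[Proposition 3.19]{CSw}.

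We find the limits of both implications. Besides the inequality above we use a relaxed form, which occurs in the proof of \cite[Lemma 4.8]{CS} and is based on the same strict set relation as weak minimality. All functions are convex. In (b)--(d) their scalarizations are also radially lower semicontinuous at $x_0$.
\begin{enumerate}[(a)]
\item The relaxed inequality is necessary at a value $B$ exactly when $B$ is a \emph{Dedekind cut}, that is, an intersection of translates of $0^+B$ (Theorem \ref{thm:nec}). Rewriting the inequality does not help. Unless $C$ is a halfspace, no pointwise condition on $f(x)$ and $f'(x,x_0-x)$ characterizes weak minimality (Theorem \ref{thm:notest}).
\item The original, relaxed and scalarized inequalities are sufficient at a value $f(x_0)$ exactly when its barrier cone is finitely generated (Theorem \ref{thm:suf}).
\item For values $F+C$, with $F$ compact convex and $\dim F\le d<\infty$, the relaxed inequality characterizes weak minimality exactly when $d<\mu(C)$ (Theorem \ref{thm:dim}). Here $\mu(C)$ is the least dimension of a face of a base of the dual cone that is not contained in the closure of the extreme points. Vector optimization is the case $d=0$. For polyhedral cones other than halfspaces this case is the only one, whereas the Lorentz cone over an infinite-dimensional Hilbert space admits all compact convex $F$.
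\item Unless $C$ is a halfspace, the original inequality fails to be necessary for some compact convex $F$ in every separable Banach space, and for segments in finite dimension. Yet there is a nonseparable Banach space with a pointed cone in which it characterizes weak minimality for all compact convex $F$ (Theorem \ref{thm:exact}).
\end{enumerate}

The geometric tools are classical. They are Choquet's lemma on slices, Dubins' argument for extreme points of sections \cite{Du}, and the theorems of Gale, Klee and Rockafellar \cite{GKR} and of Ewald, Larman and Rogers \cite{ELR}. Lemma \ref{lem:hull} is a form of Herv\'e's description of extreme points by envelopes; see \cite{Al}. Proposition \ref{prop:mu} is the counterpart for cones of results of Whitfield and Zizler \cite{WZ} and Sersouri \cite{Se1,Se2} on compact and finite-dimensional intersections of balls. Lemma \ref{lem:seq} is close in spirit to the hidden sets of Banakh and Hetman \cite{BH}. Our contribution is to show that these geometric properties decide the validity of the Minty principle.

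Section \ref{sec:setting} fixes the notation and proves the geometric facts. Section \ref{sec:der} links the directional derivative to the lower bounds of the values. The theorems are in Section \ref{sec:main}, which ends with their consequence for vector optimization. Statement numbers for \cite{CS,CSw,CRS} refer to the arXiv versions.

\section{Setting}\label{sec:setting}

Let $X$ be a real vector space and $Z$ a real locally convex Hausdorff space. Let $C\neq Z$ be a closed convex cone with an interior point $e$, and put
\[
W=\{w\in Z^*\mid w\ge0\text{ on }C,\ w(e)=1\},\qquad E=\cl\ext W.
\]
Subsets of $Z^*$ carry the weak$^*$ topology. The set $W$ is nonempty, convex, equicontinuous and compact. It is a singleton exactly when $C$ is a halfspace. The base of the negative dual cone used in \cite{CS} corresponds to $-W$.

The image space is $\G=\{A\subseteq Z\mid A=\cl\co(A+C)\}$, and we write $\G_0=\G\setminus\{\emptyset,Z\}$. For nonempty $A\in\G$ set
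\[
s_A(w)=\inf_{a\in A}w(a),\qquad W_A=\{w\in W\mid s_A(w)>-\infty\},\qquad 0^+A=\{z\mid A+z\subseteq A\},
\]
and let $s_\emptyset=+\infty$, $0^+\emptyset=\emptyset$. The barrier cone of $A\in\G_0$ is generated by $-W_A$. Thus it is finitely generated exactly when $W_A$ is a polytope. Separation gives, for nonempty $A\in\G$,
\begin{gather}
A=\{z\mid \forall w\in W_A:\ w(z)\ge s_A(w)\},\qquad 0^+A=\{z\mid\forall w\in W_A:\ w(z)\ge0\},\label{eq:sep}\\
z\notin\Int A\quad\Leftrightarrow\quad\exists w\in W:\ w(z)\le s_A(w).\label{eq:int}
\end{gather}

For $d\in\{0,1,\dots,\infty\}$ let $\K_d$ be the family of all sets $F+C$ with $F$ nonempty, compact, convex and of dimension at most $d$. If $B\in\K_\infty$, then $0^+B=C$. Moreover, $s_B$ is finite and continuous on $W$, because $W$ is equicontinuous. We say that $f:X\to\G$ has values in $\K_d$ if $f(x)\in\K_d$ for all $x\in\dom f=\{x\mid f(x)\ne\emptyset\}$.

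A function $f:X\to\G$ is \emph{convex} if its graph is convex. Its scalarizations $\vp_{f,w}(x)=s_{f(x)}(w)$ are then convex. Given $x_0$ and $x$, we write $x_t=x_0+t(x-x_0)$. We call $f$ \emph{radially l.s.c.} at $x_0$ if
\[
\forall x\in X\ \forall w\in W:\quad \vp_{f,w}(x_0)\le\liminf_{t\downarrow0}\vp_{f,w}(x_t).
\]
A function specified on an interval is understood to be $\emptyset$ on the rest of $\R$.

We always assume $f(x_0)\in\G_0$, since points with value $Z$ count as solutions by convention in \cite{CS}. The notions of minimality for $x_0$ are
\begin{align}
&\forall x:\quad f(x_0)\subseteq f(x)\ \Rightarrow\ f(x_0)=f(x);\tag{Min}\label{Min}\\
&\forall x:\quad f(x_0)\nsubseteq\Int f(x);\tag{W-l-Min}\label{WlMin}\\
&\forall x\ \exists w\in W:\quad \vp_{f,w}(x_0)\le\vp_{f,w}(x)\ne-\infty;\tag{Sc-W-Min}\label{ScWMin}\\
&\forall x\ \forall\eps>0:\quad f(x_0)\nsubseteq\eps e+f(x).\tag{W-Min}\label{WMin}
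\end{align}
A \emph{weak minimizer} is a point satisfying \eqref{WMin}. This agrees with the definition through neighbourhoods of $0$ in \cite{CS}. Indeed, each such neighbourhood contains some $-\eps e$, and $(C-\eps e)\cap(\eps e-C)$ is a neighbourhood of $0$. By \eqref{eq:int}, \eqref{WlMin} implies \eqref{ScWMin}, which clearly implies \eqref{WMin}. The three coincide if $f(x_0)\in\K_\infty$, since a compact subset of $\Int f(x)$ lies in some $\eps e+f(x)$; compare \cite[Proposition 2.2]{CRS}.

The values $\psi(x)+C$ are the principal Dedekind cuts of $Z$. We need general cuts, taken with respect to the recession cone.

\begin{definition}
For $B\in\G_0$ let
\[
L(B)=\{l\in Z\mid B\subseteq l+0^+B\},\qquad B^\sharp=\bigcap_{l\in L(B)}(l+0^+B),
\]
with $B^\sharp=Z$ if $L(B)=\emptyset$. We call $B$ a \emph{cut} if $B=B^\sharp$. We call it a \emph{supported cut} if for each $a\notin\Int B$ there is $l\in L(B)$ with $a-l\notin\Int0^+B$.
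\end{definition}

The set $L(B)$ is closed and $B\subseteq B^\sharp$. Every translate of $C$ is a supported cut. We use Choquet's lemma in the following form.

\begin{lemma}\label{lem:slice}
Let $K\subseteq W$ be compact and convex, $w_0\in\ext K$, and $T\subseteq K\setminus\{w_0\}$ compact. Then there is $c\in Z$ with
\[
\min_{w\in K}w(c)=0,\qquad w_0(c)<1,\qquad w(c)\ge1\ \text{ for all }w\in T.
\]
\end{lemma}
\begin{proof}
If $T=\emptyset$, take $c=0$. Otherwise $w_0\notin\cl\co T$, because the extreme points of $\cl\co T$ belong to $T$ by Milman's theorem. So some $z\in Z$ satisfies $w_0(z)<\beta:=\min_{w\in T}w(z)$. With $\alpha=\min_{w\in K}w(z)$, take $c=(z-\alpha e)/(\beta-\alpha)$.
\end{proof}

\begin{example}\label{ex:noncut}
Suppose $C$ is not a halfspace. Choose $w_0\in W\setminus\ext W$ and put $B=\{z\in C\mid w_0(z)\ge1\}$. Then $e+C\subseteq B\subseteq C$, so $0^+B=C$ and $0\in L(B)$. We claim that $0\in B^\sharp\setminus B$.

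It is enough to show $L(B)\subseteq-C$. Suppose $l\in L(B)\setminus(-C)$. Then $w_1(l)>0$ for some $w_1\in\ext W$. Apply Lemma \ref{lem:slice} to $W$, $w_1$ and $T=\{w\in W\mid w(l)\le0\}\cup\{w_0\}$. The resulting $c$ belongs to $B$, and $w(c)=0$ for some $w\in W\setminus T$. Hence $0<w(l)\le w(c)=0$, a contradiction.
\end{example}

\begin{lemma}\label{lem:hull}
If $B\in\K_\infty$, then $B^\sharp=\{z\mid\forall w\in E:\ w(z)\ge s_B(w)\}$.
\end{lemma}
\begin{proof}
Note that $l\in L(B)$ means $w(l)\le s_B(w)$ for all $w\in W$. If $z$ belongs to the right-hand side and $l\in L(B)$, then $w(z-l)\ge0$ on $E$. By the Krein--Milman theorem this holds on $W$, so $z\in l+C$.

Suppose $z$ does not belong to the right-hand side. By continuity there are $w_0\in\ext W$ and $\alpha>0$ with $w_0(z)+\alpha<s_B(w_0)$. Take $c$ from Lemma \ref{lem:slice} for $K=W$ and $T=\{w\in W\mid w(z)+\alpha\ge s_B(w)\}$. For large $M>0$ the vector $l=z+\alpha e-Mc$ satisfies $w(l)\le s_B(w)$ on $T$. It does so on $W\setminus T$ as well, since $w(c)\ge0$. Thus $l\in L(B)$. But $z-l=Mc-\alpha e\notin C$, because $w(c)=0$ for some $w\in W$.
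\end{proof}

\begin{definition}
Let $\mu(C)$ be the least dimension of a finite-dimensional face of $W$ that is not contained in $E$. If there is no such face, let $\mu(C)=\infty$.
\end{definition}

\begin{proposition}\label{prop:mu}
\begin{enumerate}[(a)]
\item If $d<\mu(C)$, every member of $\K_d$ is a cut.
\item $\mu(C)=\infty$ if and only if $E=W$. In this case every member of $\K_\infty$ is a cut.
\item If $m=\mu(C)<\infty$, there are $v_0,\dots,v_m\in Z$ such that $B=\co\{v_0,\dots,v_m\}+C$ satisfies $0\in B^\sharp\setminus B$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with the argument of \cite{Du}. Let $V\subseteq Z$ be a finite-dimensional subspace, $w_1\in W$, and
\[
K(V,w_1)=\{w\in W\mid w=w_1\text{ on }V\}.
\]
Let $w_2$ be an extreme point of this set. The functionals $y$ with $w_2\pm\tau y\in W$ for some $\tau>0$ form a linear space $N$, and $W\cap(w_2+N)$ is the smallest face of $W$ containing $w_2$. By extremality, no nonzero $y\in N$ vanishes on $V$. Hence this face has dimension at most $\dim V$, and
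\begin{equation}\label{eq:dubins}
\dim V<\mu(C)\quad\Rightarrow\quad\ext K(V,w_1)\subseteq E.
\end{equation}

(a) Let $B=F+C$ with $\dim F\le d$, and let $z\notin B$. Choose $w_1\in W$ with $s_B(w_1)>w_1(z)$. Let $v\in F$ and $V=\operatorname{span}(F-v)$. On $K(V,w_1)$ the function $s_B(w)-w(z)$ differs from $w(v-z)$ by a constant. Its maximum there is positive and is attained at an extreme point, which lies in $E$ by \eqref{eq:dubins}. Lemma \ref{lem:hull} gives $z\notin B^\sharp$.

(b) Every neighbourhood of $w_1\in W$ contains some $K(V,w_1)$. So $\mu(C)=\infty$ implies $E=W$ by \eqref{eq:dubins}. The converse is trivial, and the last claim follows from Lemma \ref{lem:hull}.

(c) Let $G$ be a face of dimension $m$ and $w_0\in G\setminus E$. Necessarily $m\ge1$. Choose $u_1,\dots,u_m\in Z$ that separate the points of $G$. After subtracting multiples of $e$, we have $w_0(u_i)=0$. The set $K=\{w\in W\mid w(u_1)=\dots=w(u_m)=0\}$ meets the face $G$ only in $w_0$, so $w_0\in\ext K$.

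Take $c$ from Lemma \ref{lem:slice} for $T=E\cap K$, and put $h=\beta e-c$ with $w_0(c)<\beta<1$. Then $w_0(h)>0$, while $w(h)<0$ on $E\cap K$. Let $u_0=-(u_1+\dots+u_m)$ and $\rho(w)=\min_{0\le i\le m}w(u_i)$. The function $\rho$ is continuous, zero on $K$ and negative on $W\setminus K$. It is therefore bounded away from zero on the compact set $\{w\in E\mid w(h)\ge0\}$. For $v_i=h+Mu_i$ with $M$ large we get
\[
s_B(w)=w(h)+M\rho(w)\le0\quad\text{on }E,\qquad s_B(w_0)>0.
\]
Lemma \ref{lem:hull} completes the proof.
\end{proof}

\begin{example}\label{ex:mu}
Suppose $C$ is not a halfspace.
\begin{enumerate}[(a)]
\item If $\dim Z=n<\infty$, then $1\le\mu(C)\le n-1$, since the relative interior of $W$ misses $E$.
\item If $C$ is polyhedral, then $E$ is finite and $W$ has an edge. So $\mu(C)=1$.
\item Let $C=\{(r,y)\in\R\times H\mid r\ge\|y\|\}$ be the Lorentz cone over a Hilbert space $H$, with $e=(1,0)$. Then $W$ is a copy of the unit ball of $H$, whose proper faces are points. So $\mu(C)=\dim H$, which may be infinite.
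\item Let $C$ be the cone of positive semidefinite $n\times n$ matrices, $n\ge2$, with $e$ the identity. Then $W$ consists of the matrices in $C$ of trace one, and $E$ of those of rank one. A face consists of all members of $W$ with range in a given $r$-dimensional subspace. Its dimension is $r(r+1)/2-1$ in the real case and $r^2-1$ in the complex case. So $\mu(C)=2$ and $\mu(C)=3$, respectively. For real matrices, Proposition \ref{prop:mu}(a) with $d=1$ amounts to Yuan's lemma \cite{Yu}.
\end{enumerate}
\end{example}

The last lemma of this section provides the counterexamples to sufficiency.

\begin{lemma}\label{lem:seq}
Let $A\in\G_0$ and $D=0^+A$, and suppose $W_A$ is not a polytope. Then there are $c_1,c_2,\ldots\in D\setminus\Int D$ such that each $w\in W_A$ satisfies $w(c_n)\ge2$ for all but finitely many $n$.
\end{lemma}
\begin{proof}
The set $K=\{w\in W\mid w\ge0\text{ on }D\}$ is compact and convex and contains $W_A$. By \eqref{eq:sep}, $\min_{w\in K}w(c)=0$ implies $c\in D\setminus\Int D$.

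Suppose $\ext K$ is infinite. Then there are extreme points $w_n$ with pairwise disjoint open neighbourhoods $U_n$ in $K$. To find them, take two extreme points with disjoint closed neighbourhoods, keep one whose neighbourhood omits infinitely many extreme points, and repeat in the complement of that neighbourhood. Let $c_n$ be twice the vector given by Lemma \ref{lem:slice} for $w_n$ and $T=K\setminus U_n$. Each $w\in K$ then satisfies $w(c_n)<2$ for at most one $n$.

Suppose $\ext K$ is finite. Since $W_A$ is convex and differs from the polytope $K$, some vertex $w_0$ is not in $W_A$. Lemma \ref{lem:slice} with $T=\ext K\setminus\{w_0\}$ gives $c$ with $w_0(c)=0$ and $w(c)>0$ on $K\setminus\{w_0\}$. Take $c_n=nc$.
\end{proof}

\section{Dini Directional Derivatives}\label{sec:der}

We use the derivative of \cite[Definition 3.1]{CS}. Let $f:X\to\G$ be convex. By \cite[Proposition 3.4 and Lemma 3.5]{CS}, the upper and lower Dini derivatives agree, and for any $s_0>0$ they equal
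\begin{equation}\label{eq:der}
f'(x,u)=\cl\bigcup_{0<s\le s_0}\{z\in Z\mid f(x)+sz\subseteq f(x+su)\}.
\end{equation}
The derivative is positively homogeneous in $u$, and it equals $Z$ if $x\notin\dom f$. Where $\vp_{f,w}(x)$ is finite, $\vp'_{f,w}(x,u)$ denotes the usual one-sided derivative. For $x\notin\dom f$ it is $-\infty$. The inclusion in \eqref{eq:der} implies $\vp_{f,w}(x+su)\le\vp_{f,w}(x)+sw(z)$. Hence, for $x\in\dom f$,
\begin{equation}\label{eq:scal}
w\in W_{f(x)},\quad z\in f'(x,u)\quad\Rightarrow\quad\vp'_{f,w}(x,u)\le w(z).
\end{equation}

The next proposition identifies the vectors that convexity alone places in the derivative.

\begin{proposition}\label{prop:model}
\begin{enumerate}[(a)]
\item If $f$ is convex and $f(x)=B\in\G_0$, then $a-l\in f'(x,x_0-x)$ for all $a\in f(x_0)$ and $l\in L(B)$.
\item For $a\in Z$ and $B\in\G_0$, the function
\[
f_{a,B}(0)=a+C,\qquad f_{a,B}(t)=(1-t)a+tB\quad(0<t\le1)
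\]
is convex, and $f_{a,B}'(t,-1)=a-L(B)$ for all $t\in(0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $b\in B$ and $0<s<1$. As $b-l\in0^+B$,
\[
b+s(a-l)=sa+(1-s)\Big(b+\frac{s}{1-s}(b-l)\Big)\in sf(x_0)+(1-s)B\subseteq f(x+s(x_0-x)).
\]

(b) Convexity follows from that of $B$ and from $B+C=B$. We have $L(f_{a,B}(t))=(1-t)a+tL(B)$. So (a) gives $t(a-L(B))\subseteq f'_{a,B}(t,-t)$, which is one inclusion.

For the other, suppose $f_{a,B}(t)+sz\subseteq f_{a,B}(t-s)$ with $0<s<t$, and put $l=a-z$. The inclusion says that $tb-sl\in(t-s)B$ for all $b\in B$. Equivalently, $l+r(b-l)\in B$, where $r=t/(t-s)>1$. By iteration, $l+r^n(b-l)\in B$ for all $n$. Thus $w(b-l)\ge0$ for all $w\in W_B$ and $b\in B$, and $l\in L(B)$ by \eqref{eq:sep}. Since $L(B)$ is closed, \eqref{eq:der} with $s_0=t/2$ gives the claim.
\end{proof}

All our sufficiency statements come from the following limit argument. A related argument under Hausdorff continuity appears in \cite[Theorem 3.1]{CRS}.

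\begin{lemma}\label{lem:limit}
Let $f$ be convex and radially l.s.c.\ at $x_0$, let $x\in\dom f$, and let $K\subseteq W$ be compact. Assume that $w\mapsto\vp_{f,w}(x_s)$ is finite and continuous on $K$ for each $s\in(0,1]$, and that
\begin{equation}\label{eq:approx}
\forall t\in(0,1)\ \forall\eps>0\ \exists w\in K:\quad\vp'_{f,w}(x_t,x_0-x_t)\le\eps.
\end{equation}
Then $\vp_{f,w}(x_0)\le\vp_{f,w}(x)$ for some $w\in K$.
\end{lemma}
\begin{proof}
Write $h_w(s)=\vp_{f,w}(x_s)$. For $n\ge2$ take $w_n$ from \eqref{eq:approx} with $t=1/n$ and $\eps=1/n^2$. The left derivative of $h_{w_n}$ at $1/n$ is then at least $-1/n$. By convexity, $h_{w_n}(s)\le h_{w_n}(1)+1/n$ for $1/n\le s\le1$. A cluster point $w\in K$ of $(w_n)$ therefore satisfies $h_w(s)\le h_w(1)$ for all $s\in(0,1]$. Now let $s\downarrow0$.
\end{proof}

\section{Main Results}\label{sec:main}

We first list the inequalities under study.

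\begin{definition}
For convex $f:X\to\G$, the \emph{weak}, \emph{relaxed} and \emph{scalarized Minty inequalities} for $x_0$ are
\begin{align}
&\forall x:\quad f'(x,x_0-x)\nsubseteq\Int0^+f(x);\tag{W-MVI}\label{WMVI}\\
&\forall x\ \forall\eps>0:\quad f'(x,x_0-x)\nsubseteq\eps e+0^+f(x);\tag{R-MVI}\label{RMVI}\\
&\forall x\ \exists w\in W:\quad\vp_{f,w}(x)\ne-\infty\ \text{ and }\ \vp'_{f,w}(x,x_0-x)\le0.\tag{Sc-W-MVI}\label{ScMVI}
\end{align}
An inequality holds \emph{at} $x$ if its condition is met for that particular $x$.
\end{definition}

All three hold at every $x\notin\dom f$, and \eqref{WMVI} implies \eqref{RMVI}. The relaxed inequality is formula (4.2) of \cite{CS}. It is related to \eqref{WMVI} as \eqref{WMin} is to \eqref{WlMin}. In the theorems below, ``every function'' allows any space $X$, while all counterexamples have $X=\R$.

We start with necessity.

\begin{theorem}\label{thm:nec}
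Let $B\in\G_0$, and let $(f,x_0,x)$ range over all triples with $f$ convex and $f(x)=B$. The following are equivalent.
\begin{enumerate}[(a)]
\item $B$ is a cut.
\item For every such triple, \eqref{WMin} implies \eqref{RMVI} at $x$.
\item For every such triple, \eqref{Min} implies \eqref{WMVI} at $x$.
\end{enumerate}
Moreover, $B$ is a supported cut if and only if \eqref{WlMin} implies \eqref{WMVI} at $x$ for every such triple.
\end{theorem}
\begin{proof}
Let $B$ be a cut. If \eqref{WMin} holds and $\eps>0$, some $a\in f(x_0)$ satisfies $a-\eps e\notin B=B^\sharp$. So there is $l\in L(B)$ with $a-l\notin\eps e+0^+B$, and Proposition \ref{prop:model}(a) gives (b).

Now assume \eqref{Min}. If $f(x_0)\nsubseteq B$, the same argument with $\eps=0$ gives $f'(x,x_0-x)\nsubseteq0^+B$. Otherwise $f(x_0)=B$. Then $0\in f'(x,x_0-x)$ by \eqref{eq:der}, and $0\notin\Int0^+B$ since $B\ne Z$. This proves (c).

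Suppose $B$ is not a cut. Choose $p\in B^\sharp\setminus B$ and $\eps>0$ with $a=p+\eps e\notin B$. Take $f=f_{a,B}$, $x_0=0$ and $x=1$. We have $a\in f(0)\setminus f(t)$ for all $t\ne0$, so $0$ satisfies \eqref{Min} and \eqref{WlMin}, hence also \eqref{WMin}. But Proposition \ref{prop:model}(b) gives
\[
f'(1,-1)=\eps e+p-L(B)\subseteq\eps e+0^+B.
\]
Thus (b) and (c) fail.

If $B$ is a supported cut, \eqref{WlMin} yields $a\in f(x_0)\setminus\Int B$, and Proposition \ref{prop:model}(a) gives \eqref{WMVI} at $x$. If it is not, there is $a\notin\Int B$ with $a-L(B)\subseteq\Int0^+B$. Then $a\notin\Int f_{a,B}(t)$ for all $t$. So $0$ satisfies \eqref{WlMin} for $f_{a,B}$, while \eqref{WMVI} fails at $1$.
\end{proof}

Without a restriction on the values, the set-valued inequalities may miss every minimizer.

\begin{example}
Let $Z=\R^2$, $C=\R^2_+$, $e=(1,1)$ and $w_\lambda=(\lambda,1-\lambda)$. For $t\in[0,1]$ put
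\[
f(t)=\{z\mid\forall\lambda\in(0,1):\ w_\lambda(z)\ge t\log\lambda+(1-t)\log(1-\lambda)\}.
\]
This function is convex. The right-hand side of the inequality is concave in $\lambda$, so it equals $\vp_{f,w_\lambda}(t)$ for $0<\lambda<1$. Its slope in $t$ is $\log\frac{\lambda}{1-\lambda}$, which takes every real value. Hence no value $f(t_0)$, $t_0\in[0,1]$, is contained in another one, and every such $t_0$ satisfies \eqref{Min} and \eqref{WlMin}. On the other hand, \eqref{eq:scal} gives $f'(t,t_0-t)=\emptyset$ for distinct $t,t_0\in[0,1]$. Neither \eqref{RMVI} nor \eqref{WMVI} has a solution.
\end{example}

One might hope to repair the inequality by comparing the derivative with some other set. To rule this out, call any set $\mathcal T\subseteq\R\times\R\times\G\times\G$ a \emph{Minty test}. For convex $f:\R\to\G$, say that $x_0$ \emph{passes} if
\[
\forall x\in\dom f:\quad\big(x_0,x,f(x),f'(x,x_0-x)\big)\in\mathcal T.
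\]
Both \eqref{WMVI} and \eqref{RMVI} are of this form.

\begin{theorem}\label{thm:notest}
Suppose $C$ is not a halfspace. No Minty test characterizes \eqref{WMin} for all convex $f:\R\to\G$ that are radially l.s.c.\ at $x_0$ and whose values lie in translates of $C$. If $\mu(C)<\infty$, in particular if $\dim Z<\infty$, this remains true when the values are restricted to $\K_{\mu(C)+1}$.
\end{theorem}
\begin{proof}
Take $B$ from Example \ref{ex:noncut} for the first claim and from Proposition \ref{prop:mu}(c) for the second. In both cases $0^+B=C$, $L(B)\neq\emptyset$ and $0\in B^\sharp\setminus B$. Choose $w\in W$ and $\eps$ with $0<\eps<s_B(w)$. Put
\[
A=\cl\co(B\cup C),\qquad B_r=\cl\big((1-r)A+rB\big)\quad(0\le r\le1).
\]
For $q\le r$ we have $B\subseteq B_r\subseteq B_q\subseteq B^\sharp$, and we claim that
\begin{equation}\label{eq:same}
B_r+z\subseteq B_q\quad\Leftrightarrow\quad z\in C.
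\end{equation}
The implication from right to left is clear. The left-hand side implies $B+z\subseteq B^\sharp$, hence $L(B)-z\subseteq L(B)$. For $b\in B$ and $l\in L(B)$ we obtain $b-l+nz\in C$ for all $n$, so $z\in C$.

For $0<\tau\le1$ define the convex functions
\[
g(t)=B-t\eps e\quad(0\le t\le1),\qquad f_\tau(t)=B_{t/\tau}-t\eps e\quad(0\le t\le\tau).
\]
Let $f_0$ have domain $\{0\}$ and value $B$. The values of these functions lie in translates of $C$, and their scalarizations are finite and affine on their domains. In the second case all values belong to $\K_{\mu(C)+1}$, since they are generated by translates of polytopes in $\operatorname{span}\{v_0,\dots,v_{\mu(C)}\}$.

For $\tau>0$ the slope of $\vp_{f_\tau,w}$ is $s_B(w)/\tau-\eps>0$. So $0$ is a weak minimizer of every $f_\tau$, $0\le\tau\le1$. By \eqref{eq:der} and \eqref{eq:same},
\[
f_\tau(\tau)=g(\tau),\qquad f'_\tau(\tau,-\tau)=\tau\eps e+C=g'(\tau,-\tau)\qquad(0\le\tau\le1).
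\]
If $0$ passes a test for all $f_\tau$, it therefore passes for $g$. But $g(0)=\eps e+g(1)$, so $0$ is not a weak minimizer of $g$.
\end{proof}

We turn to sufficiency, which is governed by a different property of the value.

\begin{theorem}\label{thm:suf}
Let $A\in\G_0$.
\begin{enumerate}[(a)]
\item Suppose the barrier cone of $A$ is finitely generated. If $f$ is convex and radially l.s.c.\ at $x_0$ with $f(x_0)=A$, then each of \eqref{WMVI}, \eqref{RMVI} and \eqref{ScMVI} implies \eqref{ScWMin}, and hence \eqref{WMin}.
\item Suppose it is not finitely generated. Then there is a convex $f$ with domain $[0,1]$, radially l.s.c.\ at $0$, such that $0$ solves all three inequalities, although $f(0)=A$ and $f(1)=A-e$. In particular, $0$ is not a weak minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Only points $x\in\dom f$ need attention. For $w\in W$, the function $s\mapsto\vp_{f,w}(x_s)$ is convex on $[0,1]$ and never $+\infty$. If it equals $-\infty$ somewhere, it does so on $(0,1)$ by convexity, and at $0$ by lower semicontinuity. Hence it is finite on $[0,1]$ for $w\in W_A$, and $W_{f(x_t)}=W_A$ for $0<t<1$.

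For fixed $s$, the function $w\mapsto\vp_{f,w}(x_s)$ is finite, concave and upper semicontinuous on the polytope $W_A$. A finite concave function on a polytope is lower semicontinuous \cite{GKR}, so this function is continuous.

It remains to check \eqref{eq:approx} for $K=W_A$. Under \eqref{ScMVI} this is immediate. Under \eqref{RMVI}, and so under \eqref{WMVI}, there is $z\in f'(x_t,x_0-x_t)$ with $z-\eps e\notin0^+f(x_t)$. By \eqref{eq:sep} some $w\in W_A$ has $w(z)<\eps$, and \eqref{eq:scal} applies. Lemma \ref{lem:limit} now gives \eqref{ScWMin}.

(b) Let $D=0^+A$ and take $(c_n)$ from Lemma \ref{lem:seq}. We may assume $c_1=0$. Put
\[
P=\co\big(\{(0,0)\}\cup\{(1/n,\,c_n-2e)\mid n\ge1\}\big)\subseteq\R\times Z,\qquad P(t)=\{p\mid(t,p)\in P\},
\]
and define
\[
f(t)=\cl\big(A+P(t)\big)+te\qquad(0\le t\le1).
\]
This function is convex. Since $P(0)=\{0\}$ and $P(1)=\{-2e\}$, we have $f(0)=A$ and $f(1)=A-e$. From $-2te\in P(t)\subseteq D-2e$ we get
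\begin{equation}\label{eq:sandwich}
A-te\subseteq f(t)\subseteq A+(t-2)e.
\end{equation}
In particular, $0^+f(t)=D$ and $W_{f(t)}=W_A$ on $[0,1]$.

We check lower semicontinuity at $0$. It is trivial for $w\notin W_A$. For $w\in W_A$ choose $N$ with $w(c_n)\ge2$ for $n>N$. The inequality $w(p)\ge-2Nt$ holds at every generating point $(t,p)$ of $P$, hence on $P$. So $\vp_{f,w}(t)\ge\vp_{f,w}(0)-2Nt$.

The three inequalities clearly hold at $0$. Let $0<t\le1$, choose $n$ with $s=t-1/n>0$, and put $z=c_n/s-e$. By \eqref{eq:sandwich},
\[
f(t)+sz\subseteq A+c_n-2e+\tfrac1ne\subseteq f(1/n)=f(t-s).
\]
Thus $tz\in f'(t,-t)$. Since $c_n\notin\Int D$, we have $z\notin D$. This gives \eqref{WMVI} and \eqref{RMVI} at $t$. By \eqref{eq:sep} some $w\in W_A$ satisfies $w(z)<0$, and \eqref{eq:scal} gives \eqref{ScMVI} at $t$.
\end{proof}

In (a) the functionals that certify \eqref{ScMVI} may range over the whole polytope $W_A$. No finite set of them is required, in contrast to \cite[Theorem 4.10]{CS}. Part (b) with $A=C$ shows that, for every nonpolyhedral cone, the Hausdorff continuity in \cite[Corollary 4.3]{CRS} cannot be replaced by lower semicontinuity of the scalarizations.

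\begin{remark}
We treated the inequalities separately because the implication from \eqref{WMVI} to \eqref{ScMVI}, stated in \cite[Lemma 4.8]{CS}, can fail when barrier cones are not closed. Take $C=\R^2_+$, $B=\{z\mid z_1>0,\ z_2\ge-\log z_1\}$, $x_0=0$ and $f(t)=B-(t,0)$ on $[0,1]$. For $t>0$ we have $f'(t,-1)=(1,0)+C$, which is not contained in $\Int0^+B=\Int C$. Yet $\vp'_{f,w}(t,-1)=w(1,0)>0$ for every $w\in W_B$.
\end{remark}

For compactly generated values we can say exactly what the relaxed inequality detects.

\begin{theorem}\label{thm:ideal}
Let $f$ be convex and radially l.s.c.\ at $x_0$, with values in $\K_\infty$. Then $x_0$ solves \eqref{RMVI} if and only if
\begin{equation}\label{eq:ideal}
\forall x\in X\ \exists w\in E:\quad\vp_{f,w}(x_0)\le\vp_{f,w}(x).
\end{equation}
Each of the three Minty inequalities implies \eqref{WMin}.
\end{theorem}
\begin{proof}
Assume \eqref{RMVI}. Let $x\in\dom f$, $t\in(0,1)$ and $\eps>0$. Some $z\in f'(x_t,x_0-x_t)$ is not in $\eps e+C$, so $w(z)<\eps$ for some $w\in\ext W$. By \eqref{eq:scal}, Lemma \ref{lem:limit} applies with $K=E$ and gives \eqref{eq:ideal}.

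Conversely, let $x\in\dom f$, take $w$ from \eqref{eq:ideal}, and let $a$ minimize $w$ over $f(x_0)$. For $\eps>0$, Lemma \ref{lem:hull} gives $a-\eps e\notin f(x)^\sharp$. Thus $a-l\notin\eps e+C$ for some $l\in L(f(x))$, and Proposition \ref{prop:model}(a) yields \eqref{RMVI} at $x$.

Finally, \eqref{eq:ideal} implies \eqref{ScWMin}. So does \eqref{ScMVI}, by Lemma \ref{lem:limit} with $K=W$.
\end{proof}

For $C=\R^n_+$, condition \eqref{eq:ideal} says that $x_0$ is weakly efficient for the ideal point map
\[
x\mapsto\Big(\min_{z\in f(x)}z_1,\ \dots,\ \min_{z\in f(x)}z_n\Big).
\]
Under the assumptions of the theorem, the relaxed inequality thus solves a vector problem and ignores the rest of the sets $f(x)$. For other cones it retains more information, and $\mu(C)$ measures how much.

\begin{theorem}\label{thm:dim}
Let $d\in\{0,1,\dots,\infty\}$, and let $f$ range over the convex functions with values in $\K_d$ that are radially l.s.c.\ at $x_0$. The following are equivalent.
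\begin{enumerate}[(a)]
\item $d<\mu(C)$ or $\mu(C)=\infty$.
\item For every such $f$, \eqref{WMin} is equivalent to \eqref{RMVI}.
\item For every such $f$, \eqref{Min} implies \eqref{WMVI}.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), all members of $\K_d$ are cuts by Proposition \ref{prop:mu}. Theorems \ref{thm:nec} and \ref{thm:ideal} then give (b) and (c). If (a) fails, Proposition \ref{prop:mu}(c) provides $B\in\K_d$ that is not a cut. The function $f_{a,B}$ from the proof of Theorem \ref{thm:nec} has values in $\K_d$ and affine scalarizations on $[0,1]$. It violates (b) and (c).
\end{proof}

By Example \ref{ex:mu}, the admissible dimensions are as follows, with $n\ge2$.
\begin{center}
\begin{tabular}{lc}
\hline
ordering cone & largest admissible $d$\\
\hline
polyhedral, not a halfspace & $0$\\
real positive semidefinite $n\times n$ matrices & $1$\\
complex positive semidefinite $n\times n$ matrices & $2$\\
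Lorentz cone in $\R^n$ & $n-2$\\
Lorentz cone over an infinite-dimensional Hilbert space & $\infty$\\
\hline
\end{tabular}
\end{center}

It remains to ask whether \eqref{RMVI} can be replaced by \eqref{WMVI} in Theorem \ref{thm:dim}(b).

\begin{theorem}\label{thm:exact}
\begin{enumerate}[(a)]
\item Let $Z$ be a separable Banach space and suppose $C$ is not a halfspace. Then there is a convex $f$ with values in $\K_\infty$ and affine scalarizations on its domain $[0,1]$, for which $0$ is a weak minimizer but does not solve \eqref{WMVI}. If $\dim Z<\infty$, the values can be taken in $\K_1$.
\item There is a nonseparable Banach space $Z$ with a pointed closed convex cone $C$, $\Int C\neq\emptyset$, with the following property. For every convex $f$ with values in $\K_\infty$ that is radially l.s.c.\ at $x_0$, \eqref{WMin} is equivalent to \eqref{WMVI}.
\end{enumerate}
\end{theorem}
\begin{proof}
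(a) It suffices to find $B$ in $\K_\infty$, respectively $\K_1$, that is not a supported cut. The last paragraph of the proof of Theorem \ref{thm:nec} then supplies $f$.

Choose $w_0\in W\setminus\ext W$ and a null sequence $(v_n)$ spanning a dense subspace of $\ker w_0$. The set $F=\cl\co\{\pm v_n\mid n\ge1\}$ is compact. For $B=F+C$ we have $s_B(w)=-\sup_n|w(v_n)|\le0$, with equality exactly at $w_0$. So $0\notin\Int B$ by \eqref{eq:int}. Suppose $l\in L(B)$ and $-l\notin\Int C$. Then $w(l)\le s_B(w)$ on $W$, and $w(l)\ge0$ for some $w\in W$. Hence $w_0$ is the unique maximizer of $w\mapsto w(l)$ on $W$. This contradicts $w_0\notin\ext W$.

In finite dimension we use the theorem of Ewald, Larman and Rogers \cite{ELR}: the directions of the segments in the boundary of a convex body in $\R^n$, $n\ge2$, form a null set of the unit sphere. Apply it to the intersection of $C$ with a Euclidean ball about $0$. The set $Z\setminus(C\cup-C)$ is open, and it is nonempty because $W$ has at least two points. So it contains a vector $v$ parallel to no segment in the boundary of $C$. Put $B=\co\{-v,v\}+C$. Some $w\in W$ vanishes at $v$, so $0\notin\Int B$. Suppose $l\in L(B)$ and $-l\notin\Int C$. Then the segment with endpoints $-l\pm v$ lies in $C$, and its midpoint lies on the boundary. So the whole segment lies on the boundary, a contradiction.

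(b) We use Kadison's representation; see \cite[Chapter II, \S1]{Al}. Let $Y$ be an Archimedean order unit space with its order unit norm, and let $S(Y)$ be its weak$^*$ compact state space. Then evaluation embeds $Y$ into the Banach space $\mathcal C(S(Y))$ of all continuous real functions on $S(Y)$. The embedding is an isometric order embedding and preserves the unit.

Start with $Z_0=\R^2$, ordered by $\R^2_+$, with unit $e=(1,1)$. For each countable ordinal $\alpha>0$ put
\[
Z_\alpha=\mathcal C\Big(S\Big(\bigcup_{\beta<\alpha}Z_\beta\Big)\Big),
\]
and regard the earlier spaces as subspaces of $Z_\alpha$. Let $Z=\bigcup_{\alpha<\omega_1}Z_\alpha$, with positive cone $C$. Every countable subset of $Z$ lies in one of the complete spaces $Z_\alpha$. Hence $Z$ is a Banach space, $C$ is closed, and every compact subset of $Z$ lies in some $Z_\alpha$. The cone is pointed and has $e$ as an interior point. It is not a halfspace, since $\dim Z\ge2$.

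We show that every $B=F+C\in\K_\infty$ is a supported cut. Let $a\notin\Int B$ and choose $\alpha$ with $F\cup\{a\}\subseteq Z_\alpha$. The function
\[
l(\sigma)=\min_{v\in F}\sigma(v),\qquad\sigma\in S(Z_\alpha),
\]
is continuous, so it is an element of $Z_{\alpha+1}$. It satisfies $l\le v$ for all $v\in F$, which means $l\in L(B)$. By \eqref{eq:int} there is $w\in W$ with $w(a)\le s_B(w)$. Its restriction $\sigma$ to $Z_\alpha$ is a state, and $(a-l)(\sigma)\le0$. Thus $a-l-\eps e\notin C$ for all $\eps>0$, and $a-l\notin\Int C$.

For values in $\K_\infty$, \eqref{WMin} coincides with \eqref{WlMin}. So it implies \eqref{WMVI} by Theorem \ref{thm:nec}. The converse is part of Theorem \ref{thm:ideal}. By (a), $Z$ is not separable.
\end{proof}

We close by returning to vector optimization. A point $x_0\in S$ is weakly efficient for $\psi:S\to Z$ if $\psi(x_0)\notin\psi(x)+\Int C$ for all $x\in S$. This is \eqref{WlMin} for $\psi^C$, where $\psi^C=\emptyset$ outside $S$.

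\begin{corollary}
Let $S\subseteq X$ be convex, $\psi:S\to Z$ be $C$-convex, $x_0\in S$ and $f=\psi^C$.
\begin{enumerate}[(a)]
\item If $x_0$ is weakly efficient, it solves \eqref{WMVI}, \eqref{RMVI} and \eqref{ScMVI}.
\item If $f$ is radially l.s.c.\ at $x_0$, each of the three inequalities implies that $x_0$ is weakly efficient.
\end{enumerate}
\end{corollary}
\begin{proof}
The nonempty values of $f$ are supported cuts, so Theorem \ref{thm:nec} gives \eqref{WMVI}, and hence \eqref{RMVI}. As $W_{f(x)}=W$ on $S$, \eqref{ScMVI} follows from \eqref{eq:int} and \eqref{eq:scal}. Part (b) follows from Theorem \ref{thm:ideal}, since \eqref{WMin} and \eqref{WlMin} coincide for $f$.
\end{proof}

Thus the conclusions of \cite[Corollaries 4.11(b) and 4.15(b)]{CS} need neither finite dimension, nor the Daniell property, nor a polyhedral cone. Sufficiency of the scalarized inequality for arbitrary cones was already known under radial $C$-continuity \cite[Corollary 3.4]{CRS}.

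\end{document}
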